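# Importance measures derived from boosted trees: a negligible variable can receive almost all of the gain

Claude

*Autonomous unpublished manuscript*

**Overview.** We characterise the total gain importance of least-squares gradient boosting with greedy trees of depth $D$, for independent inputs. For $D\le2$, the importance of a variable is at most a constant times its total effect on the regression function. For $D\ge3$, no such bound holds. In an additive model with two uniform inputs and infinitely many samples, a variable that explains an arbitrarily small part of the variance can receive more than half of the gain at depth 6, and almost all of it at large depth. With interactions, it can receive almost all of the gain from depth 5 on. So can a variable that is independent of everything else, with a probability that does not vanish as the sample grows. We also give two ways of recovering a guarantee.

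## 1 Motivation

The importance of a variable in a boosted model is commonly measured by adding up the impurity decreases of all splits on that variable (Friedman, 2001). This *total gain* is the Mean Decrease of Impurity (MDI) of random forests, computed on a different kind of ensemble.

For forests, MDI comes with asymptotic guarantees. Irrelevant categorical variables have zero importance (Louppe et al., 2013). In an additive model with independent inputs, the MDI of each variable tends to the variance of its component (Scornet, 2023, Theorem 3). In the conclusion of his thesis, Sutera (2019) asks how far asymptotic guarantees of this kind extend to tree boosting.

Our contribution is to answer this question for independent inputs, the setting most favourable to the measure. The answer depends on the depth of the trees, with a sharp change between depths two and three. Section 3 proves a guarantee for $D\le2$. Sections 4 and 5 show that it fails for every $D\ge3$, and as badly as possible for $D\ge5$. Section 6 carries these results over to finite samples and to irrelevant variables. Section 7 gives two remedies.

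**Related works.** Known distortions of the gain have three sources.

- *Overfitting* favours variables with many split points (Strobl et al., 2007; Li et al., 2019). For boosting, it is corrected with held-out data by Adler and Painsky (2022), Sun (2022) and Zhang et al. (2023).
- *Correlation* between inputs favours the variable selected first (Caraker et al., 2026, who study SHAP scores).
- *Interactions* in the regression function make the gain depend on the order of the splits (Lundberg et al., 2018).

None of these is present in Theorem 3. The dependence on split order does drive our proof, but it acts on an interaction that boosting itself creates in the residuals. Since the effect occurs at the population level, evaluating the same gains on held-out data does not remove it.

## 2 Gain importance

**Notational conventions.** The inputs $X_1,\dots,X_p$ are independent. Each is either uniform on $[0,1]$ or takes finitely many ordered values. We assume $\mathbb EY^2<\infty$ and write $f=\mathbb E[Y|X]$. Inner products and norms are those of $L^2(P)$, where $P$ is the law of $X$.

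A node is a box $t$. A split $s$ divides it into $t_L$ and $t_R$ by thresholding one variable. We associate with $s$ the function

$$h_s=\sqrt{\frac{P(t_L)P(t_R)}{P(t)}}\left(\frac{\mathbb 1_{t_R}}{P(t_R)}-\frac{\mathbb 1_{t_L}}{P(t_L)}\right),\tag{1}$$

and set $h_s=0$ if one child has probability zero. For a target $r$, the weighted variance decrease $p(t)\Delta i(s,t)$ equals $\langle r,h_s\rangle^2$. We call $|\langle r,h_s\rangle|$ the *score* of $s$.

The functions $h_s$ of a tree $T$ are orthonormal (see Klusowski and Tian, 2024). Averaging over the leaves is the orthogonal projection

$$\Pi_Tr=\mathbb Er+\sum_{s\in T}\langle r,h_s\rangle h_s .$$

In a *greedy tree* of depth $D$, every node of depth less than $D$ receives a split of maximal score. If that score is zero, the node may be split in any way, or not at all.

A *run* with learning rate $\nu\in(0,1)$ starts from $F_0=\mathbb Ef$ and iterates

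$$r_m=f-F_m,\qquad F_{m+1}=F_m+\nu\,\Pi_{T_m}r_m,$$

where $T_m$ is a greedy tree for $r_m$. Ties are broken arbitrarily, and our results hold for all runs.

**Definition.** The gain importance of $X_j$ after $M$ trees is

$$Imp_M(X_j)=\nu(2-\nu)\sum_{m<M}\ \sum_{s\in T_m\text{ on }X_j}\langle r_m,h_s\rangle^2 .$$

The *share* of $X_j$ is $Imp_M(X_j)/\sum_l Imp_M(X_l)$.

The factor $\nu(2-\nu)$ does not affect shares. Since $\|r_{m+1}\|^2=\|r_m\|^2-\nu(2-\nu)\|\Pi_{T_m}r_m\|^2$, it gives

$$\sum_j Imp_M(X_j)=\operatorname{Var}f-\|r_M\|^2.\tag{2}$$

Importances increase with $M$. Hence, if $Imp_{M_0}(X_j)\ge a\operatorname{Var}f$, the share of $X_j$ is at least $a$ for all $M\ge M_0$.

Let $E_j$ denote integration over $X_j$ alone. The *total effect* of $X_j$ is $\tau_j=\|f-E_jf\|^2$. It vanishes if $X_j$ is irrelevant, and equals $\operatorname{Var}f_j$ if $f=\sum_lf_l(x_l)$. By independence,

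$$E_jh_s=0\quad\text{for every split } s \text{ on } X_j.\tag{3}$$

The guarantee for forests that we examine is the following elementary one.

**Proposition 1.** *In any tree, the population MDI of $X_j$ is at most $\tau_j$.*

*Proof.* By (3), this MDI is $\sum_{s\text{ on }X_j}\langle f-E_jf,h_s\rangle^2$. Apply Bessel's inequality. ∎

## 3 Trees of depth at most two

*Setting of this section: $D\le2$, infinite sample size.*

**Theorem 2.** *For every $f$, every run and every $M$,*

$$Imp_M(X_j)\le\frac{\tau_j}{1-(2-\nu)^{-2}}.$$

*Proof.* Put $Q=I-E_j$ and consider one step, with residual $r$ and coefficients $c_s=\langle r,h_s\rangle$. Let $d=\sum_{s\text{ on }X_j}c_sh_s$ and $\Gamma=\|d\|^2$. Let $O$ be the set of splits on other variables that lie below a root split on $X_j$, and let $d'=\sum_{s\in O}c_sh_s$.

The remaining functions $h_s$ do not depend on $x_j$. The next residual $r'$ therefore satisfies $Qr'=Qr-\nu d-\nu Qd'$.

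Write $a_s=\langle E_jr,h_s\rangle$. By (3), $\langle Qr,d\rangle=\Gamma$ and $\langle d,Qd'\rangle=\langle d,d'\rangle=0$. Also $\langle Qr,d'\rangle=\sum_Oc_s(c_s-a_s)$ and $\|Qd'\|^2\le\sum_Oc_s^2$. Thus

$$\|Qr'\|^2-\|Qr\|^2+\nu(2-\nu)\Gamma\le\sum_{s\in O}\big(2\nu a_sc_s-\nu(2-\nu)c_s^2\big)\le\frac{\nu}{2-\nu}\sum_{s\in O}a_s^2 .$$

If $s\in O$ splits the node $t$, and $\tilde s$ is the same test applied at the root, then $a_s=\sqrt{P(t)}\,\langle r,h_{\tilde s}\rangle$. The root split was on $X_j$ and had maximal score, so $a_s^2\le P(t)\Gamma$. Hence $\sum_Oa_s^2\le\Gamma$, and

$$\big(1-(2-\nu)^{-2}\big)\,\nu(2-\nu)\Gamma\le\|Qr\|^2-\|Qr'\|^2 .$$

Sum over the steps and use $\|Qr_0\|^2=\tau_j$. ∎

The constant is at most $9/5$ for $\nu\le1/2$, and tends to $4/3$ as $\nu\to0$.

## 4 Additive models

*Setting of this section: $D\ge3$, $\nu\le1/2$, infinite sample size.*

Define $s_2=0$ and $s_{D+1}=\big((1+s_D)/2\big)^2$. Then $s_3=1/4$, $s_4=25/64$ and $s_6>0.55$. We show below that $s_D\ge1-4/(D+2)$. Depths 3 and 6 are the defaults of scikit-learn's gradient boosting and of XGBoost.

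**Theorem 3.** *Let $D\ge3$, let $\varepsilon>0$, and let $X$ be uniform on $[0,1]^2$. There is an additive step function $f=f_1(x_1)+f_2(x_2)$ with*

$$\operatorname{Var}f_1\le\varepsilon\operatorname{Var}f$$

*that has the following property. For every $\nu\in(0,1/2]$ there is an $M_0$ such that, in every run and for all $M\ge M_0$,*

$$\|f-F_M\|^2\le\varepsilon\operatorname{Var}f\qquad\text{and}\qquad Imp_M(X_1)\ge(s_D-\varepsilon)\operatorname{Var}f .$$

The boosted model is thus accurate, and yet for $D\ge6$ it ranks the negligible variable first. The same $f$ serves for all these learning rates, however small.

### 4.1 Principle

Suppose that the residual is close to $g(x_1)f_2(x_2)$, with $g=0$ on $(0,t]$ and $g=1$ on $(t,t']$. Let the next trees isolate the region $x_1\le t'$, split there on $X_2$, and only then split on $X_1$ at $t$. These trees remove a fraction $t'-t$ of the variance. But $X_2$ is credited only for the average of $g$ over the region, that is, for $(t'-t)^2/t'$. The rest goes to $X_1$.

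If the region grows in small steps, the quadratic terms add up to little. The difficulty is to make greedy trees follow this schedule using only a negligible additive term $f_1$.

We need two facts about cuts in one dimension. For an interval $I$, let $h_{I,c}$ be the function (1) of the cut at $c$.

**Lemma 4.**

1. *If $\varphi$ is a non-constant step function on $I$, every best cut for $\varphi$ is a jump point of $\varphi$.*
2. *If two cuts $c,c'$ lie at distances $x<y$ from the left end of $I$, then $|\langle h_{I,c},h_{I,c'}\rangle|\le\sqrt{x/y}$.*

*Proof.* Take $I=(0,L]$ and let $\bar\varphi$ be the mean of $\varphi$ on $I$. The score at $c$ is $|\int_0^c(\varphi-\bar\varphi)|$ divided by $\sqrt{c(L-c)/L}$. On each step of $\varphi$, the numerator is convex and the denominator is strictly concave. Inside a step, the score is therefore strictly below the largest score at a jump. For the second claim, the inner product equals $\sqrt{x(L-y)/(y(L-x))}$. ∎

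### 4.2 Construction

The constants are chosen in the order in which they appear. None depends on $\nu$.

**Blocks.** Let $k=D-1$ and $0=t_0<t_1<\dots<t_k=1$. Put $B_i=(t_{i-1},t_i]$, $C_i=(0,t_i]$ and $\beta=\min_i|B_i|$. We choose the $t_i$ to minimise $\sum_i|B_i|^2/t_i$, and call the minimum $c_k$. By scaling, $c_1=1$ and

$$c_{k+1}=\min_t\{tc_k+(1-t)^2\}=c_k-c_k^2/4 .$$

Hence $1-c_k=s_{k+1}$. Moreover $1/c_{k+1}\ge1/c_k+1/4$, which gives $s_D\ge1-4/(D+2)$.

**Steep functions.** For $i\ge2$, call a function on $C_i$ *steep* if it is nondecreasing, constant on each block, equal to $1$ on $B_i$, and has values in $[0,\kappa]$ on $C_{i-1}$.

By Cauchy–Schwarz, $t_{i-1}$ is the unique best cut of $C_i$ for $\mathbb 1_{B_i}$. By Lemma 4, only finitely many cuts compete for a steep function. We can therefore fix $\kappa\in(0,1/2]$, as small as we wish, such that $t_{i-1}$ is the unique best cut for every steep function on $C_i$, for all $i\ge 2$.

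**A staircase.** Put $\rho=\kappa\beta^2/4$, $\theta_*=\rho^k$ and $A_i=\rho^{1-i}$. Let $a$ be the function equal to $A_i$ on $B_i$. For $i\ge2$, the function $a/A_i$ is steep on $C_i$, and

$$\alpha_i:=\langle a,h_{C_i,t_{i-1}}\rangle\in[\beta A_i/2,\ A_i].$$

The staircase will decide when each block joins the region of Section 4.1.

**Screens.** Until a block joins that region, it must be protected from splits on $X_2$. We achieve this by using up the available depth.

For $i\ge2$, divide $B_i$ into $2^i$ consecutive intervals, called *atoms*. All but the last have length $\eta\le2^{-k-1}\beta$. The block $B_1$ is a single atom. The end points of the atoms are the *grid cuts* of $X_1$.

The *screen* of $B_i$ is the balanced binary tree of depth $i$ whose leaves are its atoms. For an internal node $\sigma$ of a screen, let $h_\sigma$ be the function (1) of its split, and let $\mathrm{ht}(\sigma)\ge1$ be its height. Put

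$$b_\sigma^0=H^{\mathrm{ht}(\sigma)},\qquad H=2^{2k+2}/\theta_* .$$

We take $\eta$ so small that, for every $i\ge2$ and every grid cut $c$ of $C_i$,

$$0\le\sum_\sigma b^0_\sigma\langle h_\sigma,h_{C_i,c}\rangle<\theta_*\beta/2 .\tag{4}$$

This is possible for the following reason. Each term is nonnegative, and vanishes unless $c$ is interior to $\sigma$. In that case $c$ is at distance at least $\beta/2$ from both ends of $C_i$. Then $\|h_{C_i,c}\|_\infty\le\sqrt{2/\beta}$, while $\|h_\sigma\|_1\le2\sqrt{2^k\eta}$.

We now define

$$f_1=a-\mathbb Ea-\sum_\sigma b_\sigma^0h_\sigma .$$

**The main component.** For a large $R$, put $\delta=1/(2R)$ and

$$u=R\big(\mathbb 1_{(1/2,\,1/2+\delta]}-\mathbb 1_{(1/2-\delta,\,1/2]}\big)(x_2),\qquad f=f_1+u .$$

The grid cuts of $X_2$ are the three jumps of $u$.

Section 6 will also use a *discrete variant*. There $X_1$ is replaced by the index of its atom, and $u=x_2+Rx_2x_3$ with $X_2,X_3$ uniform on $\{-1,1\}$.

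We write $U$ for the variables of $u$ and $\mathcal U$ for their range. In both cases $\mathbb Eu=0$, and the following properties hold.

- The unique best split of $\mathcal U$ for $u$ has score $1$. It creates two halves, on which $u$ has means $-1$ and $1$.
- Each half has a single remaining grid split, whose score tends to infinity with $R$.
- On each of the four resulting cells $J$, the function $u$ is a constant $u_J$. Either $u_J=0$, or $|u_J|$ tends to infinity with $R$.

### 4.3 The trees of a run

Let $M_0$ be the first $m$ with $(1-\nu)^m<\theta_*$.

**Proposition 5.** *Let $R$ be large enough, independently of $\nu$. In every run, for $m\le M_0$ and $\theta=(1-\nu)^m$,*

$$r_m=\varphi(x_1)+g(x_1)\,u,\qquad \varphi=\theta(a-\mathbb Ea)-\sum_\sigma b_\sigma h_\sigma ,$$

*where $\theta b^0_\sigma\le b_\sigma\le b^0_\sigma$. The function $g$ equals a constant $g_i\in[\theta,1]$ on $B_i$, and*

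$$g_i\le2\theta A_i/\beta,\tag{5}$$

$$g_i=1\quad\text{or}\quad g_i\ge\beta\theta A_i/2.\tag{6}$$

*Put $v_i=t_i^{-1/2}\int_{C_i}g$. For each $m<M_0$ there is an index $n=n_m$ such that:*

1. *$g_{i-1}\le\kappa g_i$ for $2\le i\le n$;*
2. *the step multiplies $g_1,\dots,g_n$ by $1-\nu$ and leaves the other $g_i$ unchanged;*
3. *the squared scores of the splits of $T_m$ on $U$ add up to $v_n^2\|u\|^2$.*

*Proof.* The description holds at $m=0$ with $g=1$. Assume that it holds at some $m<M_0$. Then $\theta\ge\theta_*$, $\|\varphi\|\le\|f_1\|$ and $\beta g_i\le v_i\le1$. By Lemma 4, only grid cuts need to be compared.

*Step 1: for $i\ge2$, the unique best cut of $C_i$ for $\varphi$ is $t_{i-1}$, with score $\theta\alpha_i$.*

At this cut the screen terms vanish. At any other grid cut $c$, the coefficient $\langle\varphi,h_{C_i,c}\rangle$ is the difference of $\theta\langle a,h_{C_i,c}\rangle$ and $\sum_\sigma b_\sigma\langle h_\sigma,h_{C_i,c}\rangle$. The first term lies in $[0,\theta\alpha_i)$ because $a/A_i$ is steep. The second lies in the same interval by (4). Their difference is thus smaller than $\theta\alpha_i$ in absolute value.

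*Step 2: the unique best cut of a screen node $\sigma$ for $\varphi$ is its own split, with score $b_\sigma>1$.*

On $\sigma$, the function $\varphi$ is a constant, minus $b_\sigma h_\sigma$, minus fewer than $2^k$ terms of smaller height. The grid cuts of $\sigma$ lie at multiples of $\eta$ from its left end, all below $2^k\eta$. By Lemma 4 and the bound $b_\sigma\ge\theta_*H^{\mathrm{ht}(\sigma)}$, any other cut has score at most

$$(1-2^{-k})^{1/2}b_\sigma+2^kH^{\mathrm{ht}(\sigma)-1}\le(1-2^{-k-1}+2^{-k-2})\,b_\sigma<b_\sigma .$$

*Step 3: the tree above the splits on $U$.*

In a node $I\times\mathcal U$, splits on $X_1$ have their scores for $\varphi$, because $\mathbb Eu=0$. The best split on $U$ has score $|I|^{-1/2}\int_Ig\le1$.

The node $C_i\times\mathcal U$ thus chooses between the cut $t_{i-1}$, of score $\theta\alpha_i$, and the first split of $\mathcal U$, of score $v_i$. Starting from the root, the tree detaches $B_k,B_{k-1},\dots$ until some node $C_n\times\mathcal U$ is split on $U$. This happens at the latest for $n=1$, since $\varphi$ is constant on $C_1$. Therefore

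$$\theta A_i\ge\beta g_i\quad(i>n),\qquad\theta A_n\le2/\beta .\tag{7}$$

The second inequality follows from $\theta\alpha_n\le v_n\le1$ if $n\ge2$, and from $A_1=1$ otherwise.

For $i>n$, the node $B_i\times\mathcal U$ has depth $D-i$. By Step 2, its remaining $i$ levels are exactly its screen.

By (6) and (7), $g_i\ge\beta\theta A_i/2$ for all $i\le n$. With (5), this gives $g_{i-1}\le(4\rho/\beta^2)g_i=\kappa g_i$, which is claim 1. In particular, $g/g_i$ is steep on $C_i$ for $2\le i\le n$.

*Step 4: the tree below $C_n\times\mathcal U$.*

In each child of this node, splits on $X_1$ have score at most $\|f_1\|+1$. The remaining split on $U$ has $v_n\ge\beta\theta_*$ times its score for $u$, so it wins when $R$ is large. This creates the four nodes $C_n\times J$. Claim 3 follows, because $u$ lies in the span of the three split functions of $\mathcal U$.

Below $C_n\times J$, the residual is $\varphi+u_Jg$, a function of $x_1$ alone. For $2\le i\le n$, the node $C_i\times J$ is cut at $t_{i-1}$.

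- If $u_J=0$, this is Step 1.
- Otherwise, note that the steep functions form a compact set. For all of them, $t_{i-1}$ therefore beats every other grid cut by some fixed $\gamma>0$. It remains the best cut for $\varphi+u_Jg$ as soon as $|u_J|\theta_*\gamma>2\|f_1\|$.

The node $B_1\times J$ has depth $D$. For $2\le i\le n$, the node $B_i\times J$ has depth $D-i+2$, and $g$ is constant on it. By Step 2, it grows the first $i-2$ levels of its screen, whatever the cell $J$.

*Step 5: the update.*

The projection $\Pi_{T_m}$ fixes $a-\mathbb Ea$. It maps each $h_\sigma$ to itself or to zero, and maps $gu$ to $\mathbb 1_{C_n}gu$. This proves claim 2 and the form of $r_{m+1}$.

For $i\le n$, the ratio $g_i/(\theta A_i)$ lies in $[\beta/2,2/\beta]$ and does not change, so (5) and (6) persist. For $i>n$, only $\theta$ decreases. This preserves (6). It also preserves (5), by (7) and $1-\nu\ge1/2$. ∎

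### 4.4 Proof of Theorem 3

At a step with $n_m=n$, claim 1 gives $v_n\le g_n(|B_n|+\kappa)/\sqrt{t_n}$. At that step $g_n^2$ decreases by $\nu(2-\nu)g_n^2$, and these decreases add up to at most $1$. By claim 3, the importance of $U$ after $M_0$ trees is at most

$$\|u\|^2\sum_{n=1}^k\frac{(|B_n|+\kappa)^2}{t_n}.$$

At time $M_0$, inequality (5) gives $g_i\le2\rho/\beta\le\kappa$. Hence $\|r_{M_0}\|^2\le\|f_1\|^2+\kappa^2\|u\|^2$. Since $\operatorname{Var}f=\|f_1\|^2+\|u\|^2$, identity (2) yields

$$Imp_{M_0}(X_1)\ge\|u\|^2\Big(1-\kappa^2-\sum_{n=1}^k\frac{(|B_n|+\kappa)^2}{t_n}\Big).\tag{8}$$

The bracket tends to $s_D$ as $\kappa\to0$. Choose $\kappa$ small, and then $R$ so large that $\|f_1\|/\|u\|$ is small. With $f_2=u$, all three inequalities of the theorem hold at $M_0$. They persist because $Imp_M(X_1)$ increases and $\|r_M\|$ decreases with $M$. ∎

## 5 Models with interactions

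*Setting of this section: $D\ge5$, $\nu<1$, infinite sample size.*

In Section 4, each block costs one level of depth. If the negligible part of $f$ may contain interactions, five levels suffice for any number of blocks.

**Theorem 6.** *Let $D\ge5$, $\nu\in(0,1)$ and $\varepsilon>0$. There are integers $k,p,M_0$ and a function $w$ with the following property. Let $X_1$ be uniform on $\{1,\dots,k\}$, and let $X_2,\dots,X_p$ be uniform on $\{-1,1\}$. For all large $R$, every run on $f_R=Rx_2x_3+w$ satisfies*

$$Imp_{M_0}(X_1)\ge(1-\varepsilon)\operatorname{Var}f_R .$$

Here $\tau_1\le\|w\|^2$, so that $\tau_1/\operatorname{Var}f_R\to0$ as $R\to\infty$.

*Proof.* **Construction.** Besides $X_2$ and $X_3$, the sign variables are $Z_1,\dots,Z_{D-5}$ and, for $2\le n<k$, the variables $W_n,V_{n,1},V_{n,2},V_{n,3}$. Let $C_n=\{1,\dots,n\}$ and $t_n=n/k$. Let $e_n$ be the function (1) of the root split $X_1\le n$. Put

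$$q_n=W_n\Big[\frac18+e_n+\frac{3\,\mathbb 1\{X_1\le n\}}{4t_n}X_2+\frac{3\,\mathbb 1\{X_1>n\}}{4(1-t_n)}\sum_{i=1}^3V_{n,i}\Big].$$

We consider residuals of the form

$$r=g(X_1)X_2X_3+\sum_na_nq_n+b\sum_iZ_i .\tag{9}$$

For a small $\rho\in(0,1)$, let $M_0=k\lceil k\log\rho/\log(1-\nu)\rceil$. Initially $a_n=\rho^n$, $b=(1-\nu)^{-M_0}$ and $g=R+\gamma$, where the vector $\gamma\in\mathbb R^k$ is chosen as follows.

For a cut $c$ of $C_n$, let $\Pi_{n,c}g$ be zero outside $C_n$, and equal to the mean of $g$ on each of the two parts of $C_n$. The maps $I-\nu\Pi_{n,c}$ are invertible. Apply any sequence of at most $M_0$ such maps to the initial $g$, and call the result $g'$. For any $n$ and any cuts $c\ne c'$ of $C_n$, consider

- the mean of $g'$ on $C_n$;
- $\langle g',h_{C_n,c}\rangle$;
- $\langle g',h_{C_n,c}\pm h_{C_n,c'}\rangle$.

These are finitely many nonzero linear forms in the initial $g$. Choose $\gamma$ so that all of them have absolute value at least $L=1+\sum_n\|q_n\|_\infty$ at $\gamma$. The same bound then holds at $R+\gamma$ for all large $R$.

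**The trees.** Assume (9) at a step $m<M_0$, so that $b\ge1$ and $0<a_n\le1$. Within each node $t$, we divide all scores by $\sqrt{P(t)}$. The score of an untested sign $S$ is then $|\mathbb E[rS\,|\,t]|$. The first term of (9) contributes to no score until $X_2$ or $X_3$ has been tested.

1. The first $D-5$ levels test the $Z_i$. The next level tests a variable $W_n$ for which $a_n$ is maximal.
2. In both children, the cut $X_1\le n$ has score $a_n$ and beats all other cuts on $X_1$. The signs have scores at most $3a_n/4$. This cut is therefore chosen.
3. In a child of conditional probability $\pi\in\{t_n,1-t_n\}$, the mean of any $e_l$ is at most $1/(2\pi)$ in absolute value, by Cauchy–Schwarz. For $l\ne n$, the score of $W_l$ is thus at most $a_n(1/8+1/(2\pi))<3a_n/(4\pi)$. On the right, each $V_{n,i}$ has score $3a_n/(4\pi)$, and these three variables use up the remaining levels. On the left, $X_2$ has score $3a_n/(4\pi)$ and is chosen. All other scores are zero.
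4. Below $X_2$, the variable $X_3$ has score at least $L$, while all others have score at most $L-1$. So $X_3$ is chosen.
5. At the last level, the cuts on $X_1$ have scores at least $L$, which differ pairwise by at least $L$. The signs have scores at most $L-1$. The best cut $c$ of $C_n$ for $g$ is chosen.

We take $\rho$ such that $\log\rho/\log(1-\nu)$ is irrational. Then the $a_n$ are always distinct, so $n$ and $c$ are the same in all branches.

The function $q_n$ is constant on each leaf, while $q_l$ has mean zero on each leaf for $l\ne n$. The step thus multiplies $a_n$ and $b$ by $1-\nu$, and replaces $g$ by $(I-\nu\Pi_{n,c})g$. The form (9) is preserved. The last level adds $\nu(2-\nu)\langle g,h_{C_n,c}\rangle^2$ to the importance of $X_1$.

**The importance.** There are finitely many sequences of pairs $(n,c)$. It suffices to consider one that occurs for arbitrarily large $R$. Divide by $R$ and let $R\to\infty$. In the limit, $g$ starts from $1$, each $c$ is a best cut for the current $g$, and $\operatorname{Var}f_R/R^2$ becomes $1$.

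Let *phase $n$* run from the first use of $W_n$ until the first use of $W_{n+1}$, or until $M_0$ if $n=k-1$. Only the $W_l$ with $l\le n$ are used in this phase. By its end, $a_n$ has been multiplied by a factor at most $\rho$. For the last phase, this follows from the choice of $M_0$.

Let $\epsilon_n$ be the value of $\|g\mathbb 1_{C_n}\|$ at the end of phase $n$. We have $\epsilon_2\le\rho$.

In phase $n\ge3$, the value $z=g(n)$ starts from $1$. There is a constant $K=K(k)$ such that the cut between $n-1$ and $n$ is the unique best cut of $C_n$ whenever $z>K\|g\mathbb 1_{C_{n-1}}\|$. As long as $z>K\epsilon_{n-1}$, the norm $\|g\mathbb 1_{C_{n-1}}\|$ therefore stays at most $\epsilon_{n-1}$. During that time, each use of $W_n$ multiplies $z$ by $1-\nu$ and gives $X_1$ at least

$$\nu(2-\nu)\Big(\frac{n-1}{nk}z^2-2z\epsilon_{n-1}\Big).$$

The norm $\|g\mathbb 1_{C_n}\|$ never increases during the phase. Hence $\epsilon_n\le\epsilon_{n-1}+\max(\rho,K\epsilon_{n-1})$, and all $\epsilon_n$ are $O(\rho)$ for fixed $k$. Summing the geometric series in $z$, the limiting importance of $X_1$ is at least

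$$\frac1k\sum_{n=3}^{k-1}\Big(1-\frac1n\Big)-O(\rho).$$

This exceeds $1-\varepsilon$ when $k$ is large and $\rho$ is then small. ∎

## 6 With a finite number of samples

*Setting of this section: $N$ independent samples, $N\to\infty$.*

The empirical algorithm is the algorithm of Section 2 applied to the empirical law. Identity (2) remains valid, since it does not use independence of the inputs.

### 6.1 Relevant variables

**Lemma 7.** *Fix $D$, $\nu$ and $M$. Let $\mathbb E_N$ refer to a sequence of laws such that $\mathbb E_N[Y^a\mathbb 1_t]\to\mathbb E[Y^a\mathbb 1_t]$ uniformly over boxes $t$, for $a=0,1,2$. Choose a run for each law. Then every subsequence has a further subsequence along which the importances converge to those of a run for the limit law.*

*Proof.* Pass to a subsequence along which the shapes and split variables of the $M$ trees are fixed and the thresholds converge. For finite-valued inputs, take the thresholds constant. Let $F_m$ be the functions obtained from the limit trees under the limit law.

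We show by induction that $\mathbb E_N(F^N_m-F_m)^2\to0$ and that the limit trees are greedy. The convergence holds for $m=0$. If it holds for $m$, the moment assumption carries over to the residuals $Y-F^N_m$ and $Y-F_m$, because $F_m$ is a step function on boxes.

Along any convergent sequence of splits, the scores then converge to the score of the limit split. This is immediate if both limit children have positive probability. If, say, $P(t_L)\to0$, it follows from

$$|\langle r,h_s\rangle|\le\|r\mathbb 1_{t_L}\|+\sqrt{P(t_L)/P(t)}\,\|r\mathbb 1_t\|,$$

applied under the $N$-th law with $r=Y-F_m^N$. Comparing the chosen split with any fixed competitor shows that the limit tree is greedy.

The values of the leaves of positive limit probability converge. Any other leaf $t$ contributes a term of norm at most $\|r\mathbb 1_t\|$, which tends to zero. This completes the induction. ∎

The lemma applies almost surely to empirical laws, by the Glivenko–Cantelli theorem for boxes. It also applies to $Y=f_N(X)$ when $f_N\to f$ in $L^2$. It has three consequences.

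- If $D\le2$, the empirical importance of an irrelevant variable tends to zero almost surely, for each $M$.
- Take $f$ from Theorem 3, any square-integrable centred noise, and any fixed $\nu\le1/2$ and $M\ge M_0$. Almost surely, the lower limit of the empirical share of $X_1$ is at least $s_D-\varepsilon$.
- For fixed $\nu$, the conclusions of Theorem 3 hold, with $2\varepsilon$ in place of $\varepsilon$, on an $L^2$-neighbourhood of $f$. In particular, they hold for some additive polynomials.

### 6.2 Irrelevant variables

In Sections 4 and 5, the trees are steered by a negligible part of $f$. Sampling noise can play the same role. Let $s_D^*=s_D$ for $D=3,4$, and $s_D^*=1$ for $D\ge5$.

**Theorem 8.** *Let $D\ge3$, $\nu\in(0,1/2]$ and $\varepsilon>0$. There are independent finite-valued inputs, with $X_2,X_3$ uniform on $\{-1,1\}$, and an integer $M_0$ with the following property. Let*

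$$Y=X_2X_3+\xi,$$

*where $\xi$ is centred, independent of $X$, and has finite positive variance. Then*

$$\liminf_{N\to\infty}\ \mathbb P\big(\text{the empirical share of }X_1\text{ is at least }s_D^*-\varepsilon\text{ for all }M\ge M_0\big)>0 .$$

*For $D\ge5$, all inputs can be taken uniform on their ranges.*

*Proof.* For $D=3,4$, use the discrete variant of Section 4. For $D\ge5$, use Theorem 6. In both cases $f_R=Rx_2x_3+w$ for a fixed $w$. By (8) or Theorem 6, we may assume that $Imp_{M_0}(X_1)\ge(s_D^*-\varepsilon/2)R^2$ in every run, for all large $R$.

These runs have a margin $\mu>0$ that does not depend on $R$. By this we mean that, at every node of depth less than $D$ in the first $M_0$ trees, the best score is at least $\mu$ and exceeds every non-optimal score by at least $\mu$. Indeed, there are two kinds of nodes. At the first kind, the scores do not involve $R$ and take finitely many values. At the second kind, the required gaps were bounded below in Step 4 of Proposition 5, or in items 4 and 5 of the proof of Theorem 6.

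Let $P_N$ be the empirical law of $X$, and let $y_N$ be the vector of empirical means of $Y$ at the input points. Once all points are observed, the empirical algorithm depends only on $(P_N,y_N)$.

For a fixed sequence of trees, each coefficient $\langle r_m,h_s\rangle$ is a smooth function of this pair. Finitely many coefficients are involved. They therefore share a Lipschitz constant $L'$, for the maximum norm, near $(P,x_2x_3)$.

Fix $\Lambda>2L'/\mu$, put $R=\sqrt N/\Lambda$, and consider the event

$$\|\sqrt N(P_N-P)\|_\infty<1,\qquad\|\sqrt N(y_N-x_2x_3)-\Lambda w\|_\infty<1 .$$

By the central limit theorem, $\sqrt N(P_N-P)$ and $\sqrt N(y_N-x_2x_3)$ converge jointly to independent centred Gaussian vectors. The second has a nonsingular diagonal covariance. The probability of the event thus has a positive lower limit.

On the event, for large $N$, each empirical score is within $L'/\sqrt N$ of the corresponding score for $(P,f_R/R)$. The margin for the latter problem is $\mu/R>2L'/\sqrt N$. By induction on the nodes, the first $M_0$ empirical trees therefore form a run for $f_R$.

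The empirical importance of $X_1$ is consequently at least $s_D^*-\varepsilon/2-o(1)$. By (2), the sum of all importances is at most $\operatorname{Var}_{P_N}y_N=1+o(1)$, whatever $M$. ∎

On the same data, the MDI of $X_1$ tends to zero almost surely, uniformly over all trees, by Proposition 1 and continuity. The failure is specific to boosting.

## 7 Recovering a guarantee

*Setting of this section: any $D$, infinite sample size, $X$ uniform on $[0,1]^p$, and $f=\sum_jf_j(x_j)$ with centred components.*

### 7.1 Totally randomised trees

Suppose that each node draws its variable uniformly, and its threshold uniformly on its side, independently of everything else.

**Proposition 9.** *With such trees, $\mathbb E\,Imp_\infty(X_j)\ge(1-\nu/2)\operatorname{Var}f_j$ for all $j$. Consequently,*

$$\sum_j\big|\mathbb E\,Imp_\infty(X_j)-\operatorname{Var}f_j\big|\le\nu\operatorname{Var}f .$$

*Proof.* We use the spectral analysis of linear boosting (Bühlmann and Yu, 2003; see also Dombry and Duchamps, 2022).

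The operator $\mathcal K=\mathbb E\,\Pi_T$ is self-adjoint, with spectrum in $[0,1]$. The law of the $j$-th side of the leaf containing $x$ depends only on $x_j$. So $\mathcal K$ preserves the centred functions of $x_j$. It is injective on them, because $\langle\varphi,\mathcal K\varphi\rangle\ge p^{-1}\int_0^1\langle\varphi,h_{(0,1],c}\rangle^2dc$.

Averaged over the trees, $r_m$ equals $\sum_j\varphi_{m,j}$, where $\varphi_{m,j}=(I-\nu\mathcal K)^mf_j$. The tree $T_m$ is independent of $r_m$. Jensen's inequality and (3) give

$$\mathbb E\sum_{s\in T_m\text{ on }X_j}\langle r_m,h_s\rangle^2\ge\langle\varphi_{m,j},\mathcal K\varphi_{m,j}\rangle .$$

The spectral measure of $f_j$ has total mass $\operatorname{Var}f_j$ and no atom at zero. For $0<\lambda\le1$,

$$\nu(2-\nu)\sum_{m\ge0}\lambda(1-\nu\lambda)^{2m}=\frac{2-\nu}{2-\nu\lambda}\ge1-\frac\nu2 .$$

Integrating proves the first claim. The second follows because the importances add up to at most $\operatorname{Var}f$. ∎

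The bias of Theorem 3, which persists as $\nu\to0$, thus needs both residual fitting and data-dependent splits.

### 7.2 Scoring splits against the output

One can also keep the greedy trees and change the measure. Define

$$Imp^{cov}_M(X_j)=\nu\sum_{m<M}\ \sum_{s\in T_m\text{ on }X_j}\langle r_m,h_s\rangle\langle f,h_s\rangle .$$

This is the covariance formula of Li et al. (2019), applied to the whole ensemble. Up to normalisation, it is the population form of the measure that Sun (2022) calls ForestInner.

**Proposition 10.** *In every run, $|Imp_M^{cov}(X_j)-\operatorname{Var}f_j|\le\|f_j\|\,\|f-F_M\|$.*

*Proof.* By (3), $\langle f,h_s\rangle=\langle f_j,h_s\rangle$ for splits on $X_j$, and $\langle f_j,h_s\rangle=0$ for all other splits. Hence

$$Imp_M^{cov}(X_j)=\langle f_j,F_M\rangle=\operatorname{Var}f_j-\langle f_j,r_M\rangle .$$

Apply Cauchy–Schwarz. ∎

For this measure, an accurate model implies accurate importances. Theorem 3 shows that this implication is false for the gain.

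## 8 Result summary

The table describes the importance of a variable, relative to $\operatorname{Var}f$, for independent inputs and $\nu\le1/2$.

| | Negligible variable, additive $f$ | Negligible variable, general $f$ | Irrelevant finite-valued variable, $N\to\infty$ |
|---|---|---|---|
| Boosting, $D\le2$ | negligible (Thm. 2) | negligible (Thm. 2) | tends to $0$ (Lem. 7) |
| Boosting, $D=3,4$ | can approach $s_D$ (Thm. 3) | can approach $s_D$ (Thm. 3) | can approach $s_D$ with non-vanishing probability (Thm. 8) |
| Boosting, $D\ge5$ | can approach $s_D\ge1-\frac4{D+2}$ (Thm. 3) | can approach $1$ (Thm. 6) | can approach $1$ with non-vanishing probability (Thm. 8) |

## 9 Conclusions and future work

In a forest with independent inputs, a large asymptotic MDI certifies a large effect on the regression function. For greedy boosting, this remains true exactly up to depth two. From depth three on, the gain can credit one variable with the effect of another, even with unlimited data and an accurate model.

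Our lower bounds are worst-case results. The constructions use widely separated scales, and the probability obtained in Theorem 8 is extremely small. They rule out a general guarantee, but do not measure the bias on typical data.

Several questions remain open. We do not know whether $s_D$ is the largest possible share in additive models, nor whether a share close to one is possible at depths three and four. Other losses, subsampling and leaf-wise growth also remain to be studied.
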